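\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{{\rm\bf col}}
\newcommand{\Ex}{{\rm\bf E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hspace*{\fill}$\Diamond$\par}

\title{On the Number of Inputs and Outputs Required by Networked Dynamic Systems with Few Short Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least number of scalar outputs (inputs) that must be added to make a well-posed network of linear time invariant subsystems observable (controllable) is determined from subsystem data, up to an error that depends only on the wiring. Suppose that the subsystems exchange $M$ scalar signals and that the interconnection graph has no cycle shorter than $g$. Then the geometric multiplicity of each unobservable mode lies between an index built from the zero spaces of the subsystems and this index plus $2M/g$. If $s$ signals must be cut to remove the shorter cycles, $s$ is added to the error. The bound holds for all parameter values, and it is sharp up to a factor of two. When every link is scalar and one-way, the index does not depend on the link gains, so that all nonzero gains give the generic multiplicities up to the same error. As an application, an explicit limit formula is proved for networks assembled from finitely many subsystem types by a uniformly random wiring of scalar links. It extends the cavity formula of Liu, Slotine and Barab\'asi to multivariable subsystem dynamics, and it holds simultaneously for all nonzero gains that keep the network well-posed.
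\end{abstract}

\section{Introduction}

A basic question about a large networked system is how many independent signals are needed to control it or to observe it. The PBH test gives a formal answer, namely the largest geometric multiplicity of an uncontrollable or unobservable mode. This answer refers to the matrices of the assembled plant. What is usually known, however, is a model of each subsystem together with a wiring diagram, and it is desirable to read the answer from these data.

Several exact criteria have been developed with this aim. Zhou \cite{zhou} expressed controllability and observability of a heterogeneous network through the transmission zeros of its subsystems and its connection matrix. The last step of that criterion is a rank test which couples all subsystems sharing a zero. As is pointed out in \cite{zhou}, this test can be large, and it is so in the common situation where subsystems are repeated. Networks of identical multivariable subsystems are studied in \cite{wang,xue}, and Kalman decompositions that respect the subsystems in \cite{ms}. A second approach treats the parameters as generic and obtains combinatorial answers \cite{murota,zz}. Its best known outcome is the work of Liu, Slotine and Barab\'asi \cite{lsb}, in which the number of inputs of a network of first order nodes is found by a maximum matching and is evaluated for random networks by the cavity method. That answer can change when nodal dynamics are included \cite{cowan} or when the link gains take special values, such as all being equal to one \cite{yuan}.

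These approaches leave open how far a given network, with its actual parameters, can deviate from what its subsystems and its wiring suggest. The closest results concern ranks of sparse matrices. The nullity of sparse random graphs with unit weights is studied in \cite{bls}, and that of sparse matrices with randomly drawn entries in \cite{coja}. Approximation theorems for $L^2$-Betti numbers \cite{luck,jz} give limits along covers of one fixed network. Friedman \cite{friedman} introduced the maximum excess of a sheaf on a graph. He showed that it equals the nullity when every edge carries an independent indeterminate and the graph is a cover whose girth is large in comparison with the total dimension of the base. Rank bounds valid for all nonzero entries are known for design matrices \cite{bdwy,dsw,dgos}. Their hypotheses control cycles of length four, and for a square matrix with a regular pattern they guarantee about half of the full rank.

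In this paper it is shown that a large deviation requires many short cycles. The main results, for well-posed networks, are as follows.
\begin{itemize}
\item If the subsystems exchange $M$ scalar signals and the interconnection graph has girth $g$, the multiplicity of every unobservable mode is within $2M/g$ of the maximum excess of the subsystem zero spaces (Theorem 1). Subsystems may all be different, and links may be vector valued and two-way. Nothing is assumed about degrees, genericity or conditioning.
\item If all links are scalar and one-way, this index is computed by matroid intersection from rank tests on single subsystems. It does not depend on the nonzero gains, and it vanishes away from the zeros of the sub-blocks of the subsystems (Theorem 2).
\item For a uniformly random wiring of scalar links among subsystems of finitely many types, the number of required outputs per subsystem converges to an explicit limit. The convergence is uniform over the nonzero gains, which may be chosen after the wiring is known (Theorem 3).
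\end{itemize}
As in \cite{lsb,yuan}, independent signals are counted, and one signal may be attached to many subsystems. In the presence of cycles the results estimate this count, and they are not an exact test of observability.

The rest of the paper is organized as follows. Section II gives the model and some known facts. Section III establishes the bound and its consequences, and Section IV treats random networks. Section V lists some open questions. The proofs are collected in an appendix.

Throughout, $X^T$, $X^H$, $X^\dagger$ and $\|X\|_F$ denote the transpose, the conjugate transpose, the pseudo-inverse and the Frobenius norm of $X$, and $\col\{\cdot\}$ stacks its arguments. Inequalities between Hermitian operators refer to the semidefinite order. Vector spaces are complex and finite dimensional, and each is given an inner product. The symbol $o_P(1)$ stands for a quantity that tends to zero in probability.

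\section{System Description and Some Preliminaries}

We use the model of \cite{zhou}. The system ${\bf\Sigma}$ consists of $N$ subsystems with real matrices,
\begin{equation}
\begin{bmatrix} x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}
A_{\bf TT}(i)&A_{\bf TS}(i)&B_{\bf T}(i)\\
A_{\bf ST}(i)&A_{\bf SS}(i)&B_{\bf S}(i)\\
C_{\bf T}(i)&C_{\bf S}(i)&D_{\bf d}(i)
\end{bmatrix}
\begin{bmatrix} x(t,i)\\ v(t,i)\\ d(t,i)\end{bmatrix},
\qquad v(t)=\Phi z(t).
\label{model}
\end{equation}
Here $x$ is the state, $v$ and $z$ are the internal input and output, and $d$ and $y$ are the external input and output, which may be absent. Dropping the index $i$ means stacking for vectors and block diagonal assembly for matrices.

Each row of $\Phi$ has exactly one nonzero entry. After duplicating the internal outputs that are used several times and deleting the unused ones, $\Phi$ is an $M\times M$ matrix with exactly one nonzero entry in each row and each column. The scalar components of $v$ and $z$ are called \emph{ports}. Each of the $M$ equations $v_p=\phi z_q$ is a \emph{channel}, and $\phi\neq0$ is its \emph{gain}. The system is assumed to be well-posed, that is, $I-\Phi A_{\bf SS}$ is invertible. Eliminating $v$ and $z$ then gives a state space model $(A,B,C)$ with
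\[
A=A_{\bf TT}+A_{\bf TS}(I-\Phi A_{\bf SS})^{-1}\Phi A_{\bf ST},\qquad
C=C_{\bf T}+C_{\bf S}(I-\Phi A_{\bf SS})^{-1}\Phi A_{\bf ST}.
\]
Define
\[
\mu(\lambda)=\dim\ker\col\{\lambda I-A,\;C\},\qquad
n_o=\max_{\lambda\in\mathbb C}\mu(\lambda).
\]
By the PBH test, extra outputs $C'x$ make ${\bf\Sigma}$ observable exactly when $C'$ is injective on each of these kernels. A generic real $C'$ with $n_o$ rows has this property. Hence $n_o$ is the least number of scalar outputs that must be added.

The \emph{zero space} of the $i$-th subsystem at $\lambda$ is
\begin{equation}
V_i(\lambda)=\left\{\col\{x,v\}\;\middle|\;
(\lambda I-A_{\bf TT}(i))x=A_{\bf TS}(i)v,\;\;
C_{\bf T}(i)x+C_{\bf S}(i)v=0\right\}.
\end{equation}
With $z=A_{\bf ST}(i)x+A_{\bf SS}(i)v$, the value of a port $p$ of this subsystem is a linear functional $r_p$ on $V_i(\lambda)$. The following fact is contained in the proof of Theorem 1 of \cite{zhou}. It holds because the channel equations determine $v$ from $x$.

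\head{Lemma 1.} The number $\mu(\lambda)$ is the dimension of the space of all $\xi\in\bigoplus_iV_i(\lambda)$ that satisfy the $M$ channel equations.
\medskip

The channels are grouped into \emph{links}. A link is a set of channels that join the same two subsystems, in either direction. A channel from a subsystem to itself is a link on its own. Any such grouping may be used. We say that \emph{all links are scalar} when each channel is taken as a separate link. Let $G$ be the undirected multigraph whose vertices are the subsystems and whose edges are the links. Its girth $g(G)$ is the length of a shortest cycle. A loop has length one, two parallel links form a cycle of length two, and a forest has infinite girth. For a set $\mathcal S$ of links, let $m(\mathcal S)$ be the number of channels in it, and put
\begin{equation}
\varepsilon(G)=\min_{\mathcal S}\left\{m(\mathcal S)+\frac{M-m(\mathcal S)}{\lceil g(G-\mathcal S)/2\rceil}\right\}.
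\label{eps}
\end{equation}
Thus $\varepsilon(G)\le s+2M/g$ whenever the removal of links with $s$ channels in total leaves no cycle shorter than $g$.

We also need Rado's theorem in its defect form \cite{oxley}.

\head{Lemma 2.} Let $E_1,\ldots,E_M$ be finite families of vectors. The largest number of linearly independent vectors that can be selected, with at most one from each family, is the minimum of $|\mathcal S|+\dim{\rm span}\bigcup_{k\notin\mathcal S}E_k$ over $\mathcal S\subseteq\{1,\ldots,M\}$.

\section{Multiplicities of the Unobservable and Uncontrollable Modes}

It is convenient to describe Lemma 1 abstractly. A \emph{sheaf} $\mathcal V$ on $G$ consists of a space $V_i$ for each vertex, a space $W_e$ for each edge, and linear maps $R_e^{\pm}:V_{e^\pm}\to W_e$, where $e^+$ and $e^-$ are the ends of $e$. Define
\[
H(\mathcal V)=\Big\{\xi\in\bigoplus_iV_i\;\Big|\;R_e^+\xi_{e^+}=R_e^-\xi_{e^-}\ \text{for all } e\Big\},
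\]
and let $h(\mathcal V)=\dim H(\mathcal V)$ and $D(\mathcal V)=\sum_i\dim V_i$. For a family $U$ of subspaces $U_i\subseteq V_i$, put
\begin{equation}
\chi(U)=\sum_i\dim U_i-\sum_e\dim\left(R_e^+U_{e^+}+R_e^-U_{e^-}\right),
\qquad \delta(\mathcal V)=\max_U\chi(U).
\label{excess}
\end{equation}
Up to dualization, $\delta$ is the maximum excess of \cite{friedman}. It is nonnegative because $\chi(0)=0$. The number $\chi(U)$ counts the unknowns minus the equations that remain when each $\xi_i$ is confined to $U_i$. Therefore
\begin{equation}
h(\mathcal V)\ge\delta(\mathcal V).
\label{lower}
\end{equation}

For the system ${\bf\Sigma}$, take $V_i=V_i(\lambda)$, and let $R_e^+\xi_{e^+}=R_e^-\xi_{e^-}$ be the channel equations of the link $e$. Then $\sum_e\dim W_e=M$ and $h=\mu(\lambda)$. Write $\delta(\lambda)$ for the maximum excess of this sheaf. Each term of (\ref{excess}) involves one subsystem or one link. Our main result is a converse of (\ref{lower}).

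\head{Theorem 1.} For every well-posed system (\ref{model}), every grouping of its channels into links, and every $\lambda\in\mathbb C$,
\begin{equation}
\delta(\lambda)\le\mu(\lambda)\le\delta(\lambda)+\varepsilon(G)\le\delta(\lambda)+\frac{2M}{g(G)}.
\label{main}
\end{equation}
Consequently, $0\le n_o-\max_\lambda\delta(\lambda)\le\varepsilon(G)$.
\medskip

The factor $2$ in (\ref{main}) cannot be replaced by a number smaller than $1$. To see this, take disjoint rings of $g$ delays $x(t+1)=v(t)$, $z(t)=x(t)$, with unit gains and no external output. Then $\mu(1)=M/g$. Each zero space is mapped injectively into its outgoing link, so $\delta(1)=0$.

The difficulty in Theorem 1 is that the parameters may differ by arbitrarily many orders of magnitude. The proof deals with this by constructing norms adapted to the network. In the next two lemmas $G$ is a simple graph. For adjacent vertices $i\sim j$, we write $W_{ij}=W_{ji}$ for the edge space and $R_{ij}:V_i\to W_{ij}$ for the map at $i$.

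\head{Lemma 3.} Let $\mathcal V$ be a sheaf with $D(\mathcal V)>0$ and $\delta(\mathcal V)=0$. Then there are operators $J_{ij}\ge0$ on $W_{ij}$, one for each ordered pair of adjacent vertices, such that
\begin{equation}
R_{ij}^HJ_{ij}R_{ij}\;\le\;\Lambda_{i\setminus j}:=\sum_{k\sim i,\;k\neq j}R_{ik}^HJ_{ki}R_{ik},
\label{flow}
\end{equation}
and such that $\Lambda_i:=\sum_{k\sim i}R_{ik}^HJ_{ki}R_{ik}$ is nonzero for at least one $i$.
\medskip

One may view $J_{ij}$ as an information matrix sent from $i$ to $j$, as in Gaussian belief propagation \cite{wf}. Inequality (\ref{flow}) says that a subsystem passes to a neighbor no more information than it receives from its other neighbors. The part of $\xi_i$ seen by $\Lambda_i$ can then be reconstructed from the subsystems at any given distance below $g/2$, without amplification of noise. Averaging these reconstructions gives the following bound.

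\head{Lemma 4.} Let $\delta(\mathcal V)=0$, and let $L$ be a positive integer with $2(L-1)<g(G)$. Then $h(\mathcal V)\le D(\mathcal V)/L$. If $G$ is bipartite and $D_1$ is the sum of $\dim V_i$ over one side, then also $h(\mathcal V)\le D_1/\lceil L/2\rceil$.
\medskip

The plan of rescaling first and then bounding a nullity by a Frobenius norm comes from \cite{bdwy,dsw,dgos}. Here the matrix and operator scalings of those papers are replaced by (\ref{flow}), which can be iterated along non-backtracking walks. Such walks are used in a similar way in the Moore bound of \cite{ahl}. Theorem 1 follows by applying Lemma 4 to a quotient sheaf and to a dual sheaf. The three proofs are given in the appendix.

For scalar links the index is combinatorial. Given a set $P$ of ports of the $i$-th subsystem, define
\begin{equation}
\nu_i(P,\lambda)=\dim\left\{\xi\in V_i(\lambda)\;\middle|\;r_p\xi=0\ \text{for all } p\notin P\right\}.
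\end{equation}
This is the nullity at $\lambda$ of the Rosenbrock system matrix of a sub-block of the subsystem. The inputs of the sub-block are the internal inputs in $P$, and its outputs are $y$ and the internal outputs outside $P$. Let $\mathcal Z$ be the finite set of points at which one of these matrices falls below its normal rank, that is, the set of invariant zeros of all the sub-blocks. For a set $\mathcal S$ of channels, let $P_i(\mathcal S)$ be the set of their ports that belong to the $i$-th subsystem. An \emph{assignment} is a set $\mathcal I$ of ports which contains at most one port of each channel, and whose part $\mathcal I_i$ in each subsystem gives linearly independent functionals on $V_i(\lambda)$.

\head{Theorem 2.} Assume that ${\bf\Sigma}$ is well-posed and that all links are scalar. Then
\begin{equation}
\delta(\lambda)=\max_{\mathcal S}\Big\{\sum_i\nu_i(P_i(\mathcal S),\lambda)-|\mathcal S|\Big\}
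=\sum_i\dim V_i(\lambda)-\max_{\mathcal I}|\mathcal I|.
\label{matroid}
\end{equation}
This number does not depend on the gains, and for each fixed $\lambda$ it is the value of $\mu(\lambda)$ for generic gains. Moreover, $\delta(\lambda)=0$, and hence $\mu(\lambda)\le\varepsilon(G)$, for every $\lambda\notin\mathcal Z$.
\medskip

Formula (\ref{matroid}) and its meaning for generic gains follow from standard matroid arguments \cite{murota}. Theorem 1 adds that no choice of nonzero gains can raise a multiplicity above its generic value by more than $\varepsilon(G)$. Note that two opposite channels form a cycle of length two when they are taken as scalar links. Two-way couplings should therefore be grouped into one link. Theorem 1 then applies, but $\delta(\lambda)$ may depend on the gains.

For scalar links, these results give the following procedure.

\medskip\noindent{\bf Algorithm for Estimating $n_o$:}
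\begin{enumerate}
\item Compute the invariant zeros of the sub-blocks of each subsystem, and form $\mathcal Z$.
\item For each $\lambda\in\mathcal Z$, compute the spaces $V_i(\lambda)$ and their port functionals.
\item Find a largest assignment by matroid intersection \cite{edmonds}, and obtain $\delta(\lambda)$ from (\ref{matroid}).
\item Let $\delta^*$ be the largest value found, or zero if $\mathcal Z$ is empty. Then $\delta^*\le n_o\le\delta^*+\varepsilon(G)$.
\end{enumerate}
Every numerical computation here concerns a single subsystem. The number of these computations is polynomial in $N$ when the subsystem dimensions are bounded.

Controllability is treated by duality. As shown in \cite{zhou}, the pair $(A^T,B^T)$ is the pair $(A,C)$ of the network in which $A_{\bf TT}$, $A_{\bf TS}$, $A_{\bf ST}$, $A_{\bf SS}$, $C_{\bf T}$, $C_{\bf S}$, $\Phi$ are replaced respectively by $A_{\bf TT}^T$, $A_{\bf ST}^T$, $A_{\bf TS}^T$, $A_{\bf SS}^T$, $B_{\bf T}^T$, $B_{\bf S}^T$, $\Phi^T$. That network is well-posed and has the same graph $G$. Denoting its index by $\bar\delta(\lambda)$, we obtain the next result at once.

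\head{Corollary 1.} The least number $n_c$ of scalar inputs that must be added to make a well-posed system ${\bf\Sigma}$ controllable satisfies $0\le n_c-\max_\lambda\bar\delta(\lambda)\le\varepsilon(G)$.
\medskip

For first order nodes, the error can be expressed through the number of nodes, whatever the number of links. Recall that the bipartite graph of a matrix joins a row to a column when their common entry is nonzero, and that the term rank is the size of a maximum matching in this graph.

\head{Corollary 2.} If the bipartite graph of a complex matrix $X$ has no cycle shorter than $g$, then
\begin{equation}
\rank X\ge\left(1-\frac1{\lceil g/4\rceil}\right)\cdot\text{term rank of }X.
\label{term}
\end{equation}
In particular, let $A$ be a real $N\times N$ matrix with zero diagonal whose digraph, viewed as an undirected multigraph, has no cycle shorter than $g$. Let $N_D$ be $N$ minus the term rank of $A$. Then the least number of columns of a matrix $B$ for which $(A,B)$ is controllable lies between $N_D$ and $N_D+4N/g$.
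\medskip

Thus the matching count of \cite{lsb} is correct within $4N/g$ for every choice of the nonzero weights.

\section{Required Outputs of a Randomly Wired Network}

Fix finitely many subsystem types $\tau$, each given by matrices as in (\ref{model}), with $p_\tau$ input ports and $q_\tau$ output ports. Consider networks with $N_\tau$ subsystems of type $\tau$, where, as $N\to\infty$,
\[
N_\tau/N\to\pi_\tau,\qquad \sum_\tau N_\tau p_\tau=\sum_\tau N_\tau q_\tau=M,\qquad M/N\to c>0.
\]
The output ports are joined to the input ports by a uniformly random bijection, and all links are scalar.

For $a,b\in[0,1]$, let $P$ be a random set of ports which contains each input port with probability $a$ and each output port with probability $b$, independently. Define the polynomial
\begin{equation}
f_\lambda(a,b)=\sum_\tau\pi_\tau\,\Ex\{\nu_\tau(P,\lambda)\},
\end{equation}
and consider the equations
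\begin{equation}
\partial_af_\lambda(a,b)=cb,\qquad \partial_bf_\lambda(a,b)=ca.
\label{cavity}
\end{equation}
Their solution set in $[0,1]^2$ is compact, and the proof of Theorem 3 shows that it is nonempty. Put
\begin{equation}
\psi(\lambda)=\max\left\{f_\lambda(a,b)-cab\;\middle|\;(a,b)\in[0,1]^2\ \text{satisfies (\ref{cavity})}\right\}.
\end{equation}
Only finitely many different polynomials $f_\lambda$ occur as $\lambda$ varies.

\head{Theorem 3.} In this model,
\[
\sup_{\rm gains}\;\sup_{\lambda\in\mathbb C}\left|\frac{\mu(\lambda)}N-\psi(\lambda)\right|\longrightarrow0\quad\text{in probability},
\]
where the first supremum is over all nonzero gains for which the network is well-posed. In particular, $n_o/N$ converges in probability to $\max_\lambda\psi(\lambda)$, uniformly over these gains. The same holds for $n_c/N$ with the dual subsystems.
\medskip

The proof is given in the appendix. Its upper bound for one $\lambda$ and unit gains adapts the tree recursion of \cite{bls} to general subsystems. The uniformity in $\lambda$ and in the gains comes from Theorem 1. Uniformity in $\lambda$ is needed even for unit gains, because the modes of the network depend on the random wiring.

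As a first example, let every subsystem be $x(t+1)=\sum_pv_p(t)$, with all internal outputs equal to $x$ and no external output. For $\lambda\ne0$ the input ports form an assignment of size $\sum_i\dim V_i(\lambda)$, so $\delta(\lambda)=0$. For $\lambda=0$,
\[
f_0(a,b)-cab=\sum_\tau\pi_\tau\left[b^{q_\tau}+(1-a)^{p_\tau}-1\right]+ca(1-b).
\]
This is the cavity expression of \cite{lsb}, before symmetrization between inputs and outputs. For bounded degrees, that expression is therefore valid for all nonzero weights at once.

As a second example, take identical subsystems without external outputs, given by
\begin{gather*}
x_1(t+1)=x_1(t)+x_2(t)+v_1(t),\qquad x_2(t+1)=v_2(t)+v_3(t),\\
z_1=z_2=z_3=x_1+v_1.
\end{gather*}
The wiring is a regular digraph and has a perfect matching, so the topology alone suggests that a vanishing fraction of outputs suffices. Indeed $\delta(\lambda)=0$ for $\lambda\notin\{0,1\}$ as above. Also $\delta(1)=0$, since at $\lambda=1$ the port relations are those of the first example at zero. At $\lambda=0$, however, $f_0(a,b)=a+a^2+b^3$ and $c=3$. The solutions of (\ref{cavity}) are $(1,1)$ and $(1/4,1/2)$, and the corresponding values are $0$ and $1/16$. This network needs $(1/16+o_P(1))N$ outputs, however its nonzero gains are tuned.

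\section{Concluding Remarks}

The multiplicities of the unobservable and uncontrollable modes of a well-posed networked system have been shown to agree with an index of its subsystems and links, up to an error of $\varepsilon(G)\le2M/g$ that is independent of all parameter values. For scalar one-way links, this measures how far a structural analysis can be from the truth. It also leads to a limit formula for randomly wired networks with finitely many subsystem types.

Several questions remain. The best constant in front of $M/g$ lies between $1$ and $2$. Theorem 1 covers vector and two-way links, but Theorem 3 does not, and a limit formula for such links would have to involve random subspaces. Finally, the present results count signals. They give no information on control energy, or on the number of subsystems to which these signals must be attached.

\renewcommand{\theequation}{a.\arabic{equation}}
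\setcounter{equation}{0}
\section*{Appendix: Proof of the Technical Results}

\head{Proof of Lemma 3:} We may replace $W_{ij}$ by $R_{ij}V_i+R_{ji}V_j$, and extend the resulting operators by zero. Then $\delta(\mathcal V)=0$ gives
\begin{equation}
0<\sum_i\dim V_i\le\sum_e\dim W_e.
\label{count}
\end{equation}

Suppose first that some $R_{ij}$ is not onto. Let $J_{ij}$ be the orthogonal projector onto $(R_{ij}V_i)^\perp$, and let all the other operators be zero. Every left side of (\ref{flow}) vanishes. Since $R_{ij}V_i+R_{ji}V_j=W_{ij}$, we have $\Lambda_j=R_{ji}^HJ_{ij}R_{ji}\neq0$, as required.

Suppose now that every $R_{ij}$ is onto. For a family $J=(J_{ij})$ of positive definite operators, define $F_{ij}(J)\ge0$ by
\begin{equation}
w^HF_{ij}(J)w=\min\left\{\xi^H\Lambda_{i\setminus j}\,\xi\;\middle|\;R_{ij}\xi=w\right\}.
\label{schur}
\end{equation}
The map $F$ is order preserving and homogeneous of degree one. Hence $(1-\gamma)J\le J'\le(1+\gamma)J$ implies $(1-\gamma)F(J)\le F(J')\le(1+\gamma)F(J)$ for $0<\gamma<1$, and $F$ is continuous on positive definite families. Write $\tr J=\sum_{(i,j)}\tr J_{ij}$. Taking $\xi=R_{ij}^\dagger w$ in (\ref{schur}) shows that $\tr F(J)\le\kappa\tr J$ for a constant $\kappa$.

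Fix $\eta>0$. The continuous map $J\mapsto(F(J)+\eta I)/\tr(F(J)+\eta I)$ sends the nonempty compact convex set
\[
\left\{J\;\middle|\;\tr J=1,\;\;J\ge\frac{\eta}{\kappa+\eta\tr I}\,I\right\}
\]
into itself. By Brouwer's theorem there are a positive definite family $J$ with $\tr J=1$ and a number $\rho>0$ such that
\begin{equation}
F(J)+\eta I=\rho J.
\label{eigen}
\end{equation}

We claim that $\rho>1$. The minimum of $\xi^H\Lambda_i\xi$ subject to $R_{ij}\xi=w$ is $w^H(J_{ji}+F_{ij}(J))w$. Since $R_{ij}$ is onto and $\ker\Lambda_i\subseteq\ker R_{ij}$, the same minimum equals $w^H(R_{ij}\Lambda_i^\dagger R_{ij}^H)^{-1}w$. Therefore
\[
\dim V_i\ge\tr(\Lambda_i^\dagger\Lambda_i)
=\sum_{j\sim i}\tr\left(J_{ji}R_{ij}\Lambda_i^\dagger R_{ij}^H\right)
=\sum_{j\sim i}\tr\left(J_{ji}\left[J_{ji}+F_{ij}(J)\right]^{-1}\right).
\]
If $\rho\le1$, then $F_{ij}(J)<J_{ij}$ by (\ref{eigen}). The two terms that belong to an edge with $W_{ij}\ne0$ then have a sum strictly greater than
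\[
\tr\left(J_{ji}[J_{ji}+J_{ij}]^{-1}\right)+\tr\left(J_{ij}[J_{ij}+J_{ji}]^{-1}\right)=\dim W_{ij}.
\]
Summation over $i$ contradicts (\ref{count}), and the claim follows.

By (\ref{schur}), (\ref{eigen}) and the claim,
\[
R_{ij}^H(J_{ij}-\eta I)R_{ij}\le R_{ij}^HF_{ij}(J)R_{ij}\le\Lambda_{i\setminus j}.
\]
Let $\eta\to0$ along a sequence for which $J$ converges. The two outer expressions are continuous in $(J,\eta)$, so the limit satisfies (\ref{flow}). It has $\tr J=1$, so some $J_{ij}$ is nonzero. As $R_{ji}$ is onto, $\Lambda_j\ne0$. \done

\head{Proof of Lemma 4:} We use induction on $D(\mathcal V)$, the case $D(\mathcal V)=0$ being trivial. Take $J$ from Lemma 3, and let $\mathcal X_i$ be the range of $\Lambda_i$.

If $X^HX\le Y^HY$, then $X=TY$ for a contraction $T$ with values in the range of $X$, namely $T=XY^\dagger$. Apply this to the definition of $\Lambda_i$, to (\ref{flow}), and to the consequence $R_{ij}^HJ_{ij}R_{ij}\le\Lambda_i$ of (\ref{flow}). We obtain operators $\mathsf S_{i,ki}:W_{ki}\to\mathcal X_i$, $\mathsf K_{ij,ki}:W_{ki}\to W_{ij}$ and $\mathsf Q_{ij}:\mathcal X_i\to W_{ij}$ with
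\begin{align}
\Lambda_i^{1/2}&=\sum_{k\sim i}\mathsf S_{i,ki}J_{ki}^{1/2}R_{ik},
&&\sum_{k\sim i}\mathsf S_{i,ki}\mathsf S_{i,ki}^H\le I,\label{opS}\\
J_{ij}^{1/2}R_{ij}&=\sum_{k\sim i,\,k\ne j}\mathsf K_{ij,ki}J_{ki}^{1/2}R_{ik},
&&\sum_{k\sim i,\,k\ne j}\mathsf K_{ij,ki}\mathsf K_{ij,ki}^H\le I,\label{opK}\\
J_{ij}^{1/2}R_{ij}&=\mathsf Q_{ij}\Lambda_i^{1/2},
&&\mathsf Q_{ij}\mathsf Q_{ij}^H\le I.\label{opQ}
\end{align}
Assemble them into block operators $\mathsf S$, $\mathsf K$ and $\mathsf Q$, whose other blocks are zero.

For $\xi\in H(\mathcal V)$, put $u_i=\Lambda_i^{1/2}\xi_i$ and $w_{ij}=J_{ij}^{1/2}R_{ij}\xi_i$. Since $R_{ik}\xi_i=R_{ki}\xi_k$, the three identities give $u=\mathsf Sw$, $w=\mathsf Kw$ and $w=\mathsf Qu$. Consequently each of the operators
\[
T_0=I,\qquad T_t=\mathsf S\mathsf K^{t-1}\mathsf Q\quad(t\ge1)
\]
on $\bigoplus_i\mathcal X_i$ is the identity on the space $\mathcal U$ of all vectors $u$ obtained in this way.

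For $t\ge1$, the block $(i,j)$ of $T_t$ is the sum of the products
\[
\mathsf S_{i_0,i_1i_0}\,\mathsf K_{i_1i_0,i_2i_1}\cdots\mathsf K_{i_{t-1}i_{t-2},i_ti_{t-1}}\,\mathsf Q_{i_ti_{t-1}}
\]
over the non-backtracking walks $i=i_0,i_1,\ldots,i_t=j$. Since $2(L-1)<g(G)$, different non-backtracking walks from $i$ of length at most $L-1$ end at different vertices. Thus, for $t<L$, each block of $T_t$ contains at most one product, and $T_0,\ldots,T_{L-1}$ have their nonzero blocks in disjoint positions.

Sum the squared Frobenius norms of these products over all walks of length $t$ from $i$. By (\ref{opQ}), deleting the factor $\mathsf Q$ does not decrease the sum. By (\ref{opK}), $\sum_k\|X\mathsf K_{ij,ki}\|_F^2\le\|X\|_F^2$ for every $X$, so the factors $\mathsf K$ can be summed out from the right. By (\ref{opS}), what remains is at most $\dim\mathcal X_i$. Hence $\|T_t\|_F^2\le\sum_i\rank\Lambda_i$ for $t<L$. The average $T=(T_0+\cdots+T_{L-1})/L$ is the identity on $\mathcal U$, and so
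\begin{equation}
\dim\mathcal U\le\|T\|_F^2=\frac1{L^2}\sum_{t=0}^{L-1}\|T_t\|_F^2\le\frac1L\sum_i\rank\Lambda_i.
\label{frob}
\end{equation}

The kernel of the map $\xi\mapsto u$ is $H(\mathcal V')$, where $\mathcal V'$ is the restriction of $\mathcal V$ to the spaces $\ker\Lambda_i$. This sheaf has $\delta(\mathcal V')=0$ and $D(\mathcal V')=D(\mathcal V)-\sum_i\rank\Lambda_i<D(\mathcal V)$. By the induction hypothesis and (\ref{frob}),
\[
h(\mathcal V)=h(\mathcal V')+\dim\mathcal U\le D(\mathcal V)/L.
\]

Now let $G$ be bipartite. The operator $T_1$ exchanges the two sides and fixes $u$, so $u$ is determined by its restriction to the chosen side. The operators $T_t$ with even $t<L$ preserve that side, and there are $\lceil L/2\rceil$ of them. Averaging their restrictions gives (\ref{frob}) with $\lceil L/2\rceil$ in place of $L$ and with the last sum taken over that side. The same induction gives the second bound. \done

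\head{Proof of Theorem 1:} We first show that every sheaf on a multigraph of girth $g$ satisfies
\begin{equation}
h(\mathcal V)\le\delta(\mathcal V)+\frac{D(\mathcal V)-\delta(\mathcal V)}L
\le\delta(\mathcal V)+\frac1L\sum_e\dim W_e
\label{sheafbound}
\end{equation}
for every positive integer $L\le\lceil g/2\rceil$. The second inequality follows by taking $U_i=V_i$ in (\ref{excess}). The first is trivial for $L=1$, so we may assume that the graph is simple. Note that $2(L-1)<g$.

Choose $U$ with $\chi(U)=\delta(\mathcal V)$. Put $Y_{ij}=R_{ij}U_i+R_{ji}U_j$ and $D_U=\sum_i\dim U_i$, so that $\sum_e\dim Y_e=D_U-\delta(\mathcal V)$.

Consider the quotient sheaf $\mathcal Q$ with spaces $V_i/U_i$ and $W_e/Y_e$. For $U_i'\supseteq U_i$, the family $U_i'/U_i$ has excess $\chi(U')-\chi(U)\le0$ in $\mathcal Q$. Hence $\delta(\mathcal Q)=0$, and Lemma 4 gives
\begin{equation}
h(\mathcal Q)\le(D(\mathcal V)-D_U)/L.
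\label{quot}
\end{equation}
The kernel of the natural map $H(\mathcal V)\to H(\mathcal Q)$ is the kernel of
\[
\Delta:\bigoplus_iU_i\to\bigoplus_eY_e,\qquad(\Delta\xi)_{ij}=R_{ij}\xi_i-R_{ji}\xi_j\quad(i<j).
\]
Therefore
\begin{equation}
h(\mathcal V)\le h(\mathcal Q)+\delta(\mathcal V)+\dim({\rm range}\,\Delta)^\perp.
\label{split}
\end{equation}

To bound the last term, let $\sigma_{ij}$ be the sign of $j-i$. Define a sheaf $\mathcal D$ with edge spaces $Y_e$, with vertex spaces
\[
Z_i=\Big\{(y_{ij})_{j\sim i}\in\bigoplus_{j\sim i}Y_{ij}\;\Big|\;\sum_{j\sim i}\sigma_{ij}R_{ij}^Hy_{ij}\perp U_i\Big\},
\]
and with the coordinate projections as its maps. Then $H(\mathcal D)$ is isomorphic to $({\rm range}\,\Delta)^\perp$.

We claim that $\delta(\mathcal D)=0$. Take subspaces $Z_i'\subseteq Z_i$, let $Y'_{ij}\subseteq Y_{ij}$ be the sum of the projections of $Z_i'$ and $Z_j'$, and put
\[
U_i'=\{\xi\in U_i\mid R_{ij}\xi\perp Y_{ij}'\ \text{for all } j\sim i\}.
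\]
Consider the map from $\bigoplus_{j\sim i}Y'_{ij}$ to $U_i$ that sends $(y_{ij})$ to the orthogonal projection of $\sum_j\sigma_{ij}R_{ij}^Hy_{ij}$ on $U_i$. Its range is the orthogonal complement of $U_i'$ in $U_i$, and its kernel contains $Z_i'$. Hence $\dim Z_i'\le\sum_{j\sim i}\dim Y'_{ij}-\dim U_i+\dim U_i'$. Summation gives
\[
\sum_i\dim Z_i'-\sum_e\dim Y_e'
\le\sum_e\dim Y'_e-D_U+\sum_i\dim U_i'
\le\chi(U')-\chi(U)\le0.
\]
The middle inequality holds because $R_{ij}U_i'+R_{ji}U_j'$ lies in the orthogonal complement of $Y'_{ij}$ in $Y_{ij}$. This proves the claim.

The claim implies $D(\mathcal D)\le\sum_e\dim Y_e$, and Lemma 4 then gives $h(\mathcal D)\le(D_U-\delta(\mathcal V))/L$. Together with (\ref{quot}) and (\ref{split}), this proves (\ref{sheafbound}).

Finally, take the sheaf of ${\bf\Sigma}$ at $\lambda$ and delete a set $\mathcal S$ of links. This does not decrease $h$, and it increases $\delta$ by at most $m(\mathcal S)$. Apply (\ref{sheafbound}) on $G-\mathcal S$ with $L=\lceil g(G-\mathcal S)/2\rceil$, or with $L\to\infty$ if $G-\mathcal S$ is a forest. Minimizing over $\mathcal S$ and using Lemma 1, we get $\mu(\lambda)\le\delta(\lambda)+\varepsilon(G)$. The lower bound is (\ref{lower}), and the last inequality of (\ref{main}) follows by taking $\mathcal S=\emptyset$ in (\ref{eps}). \done

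\head{Proof of Theorem 2:} Given $U$, let $\mathcal S$ be the set of channels that contribute to the second sum in (\ref{excess}). The gains are nonzero, so all ports outside $P_i(\mathcal S)$ vanish on $U_i$. Hence $\chi(U)\le\sum_i\nu_i(P_i(\mathcal S),\lambda)-|\mathcal S|$. Conversely, given $\mathcal S$, let $U_i$ be the space that defines $\nu_i(P_i(\mathcal S),\lambda)$. Then the reverse inequality holds. This proves the first equality in (\ref{matroid}).

Put $D=\sum_i\dim V_i(\lambda)$, and regard the port functionals as functionals on $\bigoplus_iV_i(\lambda)$. Those of the channels outside $\mathcal S$ span a space of dimension $D-\sum_i\nu_i(P_i(\mathcal S),\lambda)$. Lemma 2, applied to the pairs of functionals of the channels, gives the second equality. Neither expression involves the gains, and well-posedness has not been used so far.

Let $\mathcal I$ be a largest assignment, and choose $|\mathcal I|$ coordinates on which its functionals have a nonzero determinant. Take the minor of the channel equations $r_p-\phi\,r_q$ on these coordinates and on the channels that meet $\mathcal I$. It is a multi-affine polynomial in the gains. Up to sign, the chosen determinant is its coefficient at the product of the gains of the channels whose output port is in $\mathcal I$. For generic gains the channel equations therefore have rank at least $|\mathcal I|$, so $\mu(\lambda)\le D-|\mathcal I|=\delta(\lambda)$. Equality follows from (\ref{lower}).

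Outside $\mathcal Z$ every $\nu_i(P,\lambda)$ is constant in $\lambda$, and so is $\delta(\lambda)$. At a point outside $\mathcal Z$ that is not an eigenvalue of $A$, we have $\delta(\lambda)\le\mu(\lambda)=0$. Hence the constant is zero, and Theorem 1 gives the last assertion. \done

\head{Proof of Corollary 2:} Let $k$ be the term rank. After passing to a submatrix and permuting, we may assume that $X$ is $k\times k$ and has no zero on its diagonal. Define a sheaf on its bipartite graph, with $W_e=\mathbb C$. A column vertex has the space $\mathbb C$ and identity maps. The row vertex $i$ has the space of vectors $(w_j)_{X_{ij}\ne0}$ with $\sum_jX_{ij}w_j=0$, and its maps are the coordinate projections. Then $h=\dim\ker X$.

Give each diagonal edge to its column and every other edge to its row. At each vertex, the maps of the edges given to it are jointly injective. Hence $\chi(U)\le0$ for all $U$. The bipartite case of Lemma 4, applied to the column side with $L=\lceil g/2\rceil$, yields $\dim\ker X\le k/\lceil g/4\rceil$. This is (\ref{term}).

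For the second assertion, the off-diagonal edges of a cycle in the bipartite graph of $\lambda I-A$ form a closed trail in the multigraph of $A$. Every such cycle therefore has length at least $g$. The term rank of $\lambda I-A$ is $N-N_D$ for $\lambda=0$ and $N$ otherwise. By (\ref{term}), every eigenvalue of $A$ has geometric multiplicity at most $N_D+4N/g$, while $\dim\ker A\ge N_D$. The PBH test completes the proof. \done

\head{Proof of Theorem 3:} The proof has four steps. The other port of the channel containing a port $p$ is denoted by $\bar p$.

\emph{Step 1: local structure.} Define a random rooted tree of subsystems as follows. The root has type $\tau$ with probability $\pi_\tau$. Each unattached input port is joined, independently, to an output port of a new subsystem, every pair (type $\tau$, output port of $\tau$) having probability $\pi_\tau/c$. Unattached output ports are treated symmetrically.

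Reveal the wiring around two uniformly chosen subsystems one channel at a time, up to a fixed depth. This takes a bounded number of steps. At each step the partner port is uniform among $M-O(1)$ unused ports. The two neighborhoods therefore converge in total variation to two independent copies of the truncated tree. By Chebyshev's inequality, the average over all subsystems of a bounded function of a neighborhood of fixed depth converges in probability to its expectation on the tree. We refer to this as local convergence.

In particular, for each fixed $g$ only $o_P(1)N$ subsystems lie on cycles shorter than $g$. Deleting their links shows that $\varepsilon(G)/N\le2c/g+o_P(1)$. Hence $\varepsilon(G)/N=o_P(1)$.

\emph{Step 2: reduction to one $\lambda$ and unit gains.} By (\ref{matroid}), $\delta(\lambda)$ depends only on the wiring and on the table of integers $\nu_\tau(P,\lambda)$. This table also determines $\psi(\lambda)$, and it takes finitely many values. By Theorem 1 and Step 1, it suffices to prove that $\delta(\lambda)/N\to\psi(\lambda)$ in probability for one fixed $\lambda$, which we drop from the notation.

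Let $h$ be the dimension of the solution space $H$ of the channel equations with unit gains. It is defined whether or not these gains are well-posed, and $\delta\le h$ by (\ref{lower}). We show that $h/N\le\psi+o_P(1)$ and $\delta/N\ge\psi-o_P(1)$.

Put $\nabla_p\nu(P)=\nu(P\cup\{p\})-\nu(P\setminus\{p\})\in\{0,1\}$. Differentiating the multi-affine expression for $\Ex\{\nu_\tau(P)\}$ gives
\begin{equation}
\partial_af=\sum_\tau\pi_\tau\sum_{p\ {\rm input}}\Ex\{\nabla_p\nu_\tau(P)\},\qquad
\partial_bf=\sum_\tau\pi_\tau\sum_{p\ {\rm output}}\Ex\{\nabla_p\nu_\tau(P)\}.
\label{russo}
\end{equation}

\emph{Step 3: the upper bound.} Let weights $X_p\in[0,\infty]$ be given on the ports of a subsystem, and put $P=\{p\mid X_p<\infty\}$. Consider the quadratic form $\|\xi\|^2+\sum_{p\in P}X_p|r_p\xi|^2$ on the subspace of the zero space where the ports outside $P$ vanish. Let $\Gamma(X)$ be the inverse of the operator of this form, extended by zero. For finite weights, $\Gamma(X)=(I+\sum_pX_pr_p^Hr_p)^{-1}$. The function $\Gamma$ is decreasing in $X$ and continuous along increasing sequences. With the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$, define the outgoing weight
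\[
X_p'=\inf\Big\{\|\xi\|^2+\sum_{q\ne p}X_q|r_q\xi|^2\;\Big|\;r_p\xi=1\Big\}\in(0,\infty].
\]
Then $r_p\Gamma(X)r_p^H=1/(X_p+X_p')$. Setting $X_p=0$ in this identity shows that $X'_p$ is also continuous along increasing sequences. Moreover, $X_p'<\infty$ exactly when $\nabla_p\nu(P)=1$. Taking the trace of the product of $\Gamma(X)$ with the operator of the form gives
\begin{equation}
\tr\Gamma(X)=\nu(P)-\sum_{p:\;X_p,\,X_p'<\infty}\frac{X_p}{X_p+X_p'}.
\label{trace}
\end{equation}

On the network and on the tree, set $X^0_p=0$ for all ports, and let $X^{t+1}_{\bar p}$ be the outgoing weight at $p$ computed from $X^t$. These weights increase with $t$. Suppose that the subsystems within distance $t$ of $i$ induce a tree. Induction on the depth shows that every $\xi\in H$ satisfies
\[
\|\xi\|^2\ge\|\xi_i\|^2+\sum_{p\ {\rm at}\ i}X_p^t|r_p\xi_i|^2.
\]
Let $\Pi$ be the orthogonal projector onto $H$. Since $y^H\Pi_{ii}y=\max\{|y^H\xi_i|^2\mid\xi\in H,\ \|\xi\|\le1\}$, we get $\Pi_{ii}\le\Gamma(X^t)$ at such a subsystem. As $h=\sum_i\tr\Pi_{ii}$, local convergence gives $h/N\le\Ex\{\tr\Gamma(X^t)\}+o_P(1)$ for every $t$, the expectation being taken at the root of the tree. By bounded convergence, the same inequality holds with $X=\lim_tX^t$.

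Given the type of the root, the limits $X_p$ at its ports are independent. They have one law $\alpha$ at input ports and one law $\beta$ at output ports. The recursion passes to the limit. Thus $\alpha$ is the law of $X'_p$ at an output port chosen with the probabilities $\pi_\tau/c$, and $\beta$ is the corresponding law at an input port. Let $a$ and $b$ be the masses that $\alpha$ and $\beta$ give to finite values. Then (\ref{russo}) shows that $(a,b)$ satisfies (\ref{cavity}), and $\Ex\{\nu(P)\}=f(a,b)$.

Let $Y$ and $Y'$ be independent with laws $\alpha$ and $\beta$. At each port, $X_p$ is independent of $X_p'$. In the expectation of the sum in (\ref{trace}), the input ports therefore contribute $c\,\Ex\{Y/(Y+Y');\;Y,Y'<\infty\}$, and the output ports contribute $c\,\Ex\{Y'/(Y+Y');\;Y,Y'<\infty\}$. These add up to $cab$. Hence
\[
h/N\le f(a,b)-cab+o_P(1)\le\psi+o_P(1).
\]

\emph{Step 4: the lower bound.} Let $(a,b)$ be a solution of (\ref{cavity}) that attains $\psi$. Set $\theta_p^0=a$ at input ports and $\theta_p^0=b$ at output ports. Given $\theta^t$, let $P_i$ contain each port $p$ of the $i$-th subsystem independently with probability $\theta_p^t$. Write $\Ex_t$ for the expectation over these sets, with the wiring held fixed, and put $\theta^{t+1}_{\bar p}=\Ex_t\{\nabla_p\nu_i(P_i)\}$.

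On the tree, (\ref{cavity}) and (\ref{russo}) say that the value $\theta_p^1$ received from a newly attached subsystem has mean $\theta^0_p$. At a port of the root, $\theta_p^t$ is a multi-affine function of the initial values at depth $t$. The value $\theta_p^{t+1}$ is obtained by replacing these initial values with independent variables that have the same means. Thus $(\theta_p^t)_t$ is a bounded martingale with mean $a$ or $b$, and
\begin{equation}
\Ex\{|\theta_p^{t+1}-\theta_p^t|\}\to0\qquad(t\to\infty).
\label{mart}
\end{equation}

In the finite network, let $\mathcal I$ be a largest assignment, and put $P_i^\circ=\{p\in P_i\mid\nabla_p\nu_i(P_i)=1\}$. On the space that defines $\nu_i(P_i)$, every port outside $P_i^\circ$ vanishes. The functionals of $\mathcal I_i$ are independent, so
\[
\nu_i(P_i)\le\dim V_i-|\mathcal I_i|+|\mathcal I_i\cap P_i^\circ|.
\]
A port $p$ lies in $P_i^\circ$ with probability $\theta_p^t\theta_{\bar p}^{t+1}$. Take expectations, sum over $i$, and use (\ref{matroid}). Since $\mathcal I$ contains at most one port of each channel,
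\[
\delta\ge\sum_i\Ex_t\{\nu_i(P_i)\}-\sum_{p\ {\rm input}}\theta_p^t\theta_{\bar p}^t-\sum_p|\theta_p^{t+1}-\theta_p^t|.
\]
Local convergence applies to each of the three sums. On the tree, values received through different branches are independent and have means $a$ or $b$. After division by $N$, the first sum therefore tends to $f(a,b)$ and the second to $cab$. By (\ref{mart}), the limit of the third is arbitrarily small for large $t$. Hence $\delta/N\ge\psi-o_P(1)$.

This proves the uniform convergence. Maximizing over $\lambda$ gives the assertion on $n_o$. The dual network is also wired by a uniformly random bijection, which gives the assertion on $n_c$. \done

\end{document}
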